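# Watch Your Step: The Exact Stability Threshold of Temporal-Difference Learning on a Single Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** On-policy temporal-difference learning (TD) with linear features is the standard example of a stable reinforcement learning algorithm. For independent transitions and features of norm at most one, the constant step sizes that work on every problem are known to extend exactly to $2/(1+\gamma)$, where $\gamma$ is the discount factor. TD is normally run along one trajectory, however, and there the corresponding threshold has been unknown. We determine it exactly for every $\gamma$. It is strictly below $2/(1+\gamma)$ and behaves like $\sqrt{2(1-\gamma)}$ as $\gamma\to1$. Below the threshold, TD(0) satisfies a worst-case loss bound on every sequence of features and rewards. Above it, on-policy TD(0) can diverge almost surely with two features and zero rewards. Implicit and normalized updates fail in the same way. We also obtain finite-time bounds without projection or mixing-dependent step sizes, and worst-case bounds for unmodified TD($\lambda$).

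## 1. Introduction

Consider a Markov chain $s_0,s_1,\dots$ with rewards $r_t=r(s_t,s_{t+1})$, features $\phi_t=\phi(s_t)\in\mathbb R^d$, and a discount factor $\gamma\in(0,1)$. The TD(0) algorithm [21] learns to predict discounted returns by iterating

$$
w_{t+1}=w_t+\alpha\,\delta_t\phi_t,\qquad \delta_t=r_t+\gamma\phi_{t+1}^\top w_t-\phi_t^\top w_t. \tag{1.1}
$$

We ask how large the step size $\alpha$ may be. A user knows $\gamma$ and can normalize the features, but rarely knows the mixing time of the chain or the conditioning of the features. The useful answer is therefore one that depends on $\gamma$ alone.

Divergence of linear TD is usually attributed to off-policy sampling [1], since the on-policy algorithm converges with diminishing step sizes [23]. We will see that with constant step sizes the on-policy algorithm has an instability of its own. It arises because the target of one update is the prediction of the next.

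### 1.1. Notation

Throughout, $\|\phi_t\|\le1$ and $\omega=\sqrt{1-\gamma^2}$. The prediction at time $t$ is $v_t=\phi_t^\top w_t$. A *return sequence* is any real sequence with $y_t=r_t+\gamma y_{t+1}$, such as $y_t=\sum_{k\ge0}\gamma^kr_{t+k}$ for bounded rewards.

A chain is *ergodic* if it is finite, irreducible and aperiodic. We call a step size *universal* for $\gamma$ if $\sup_t\mathbb E\|w_t\|^2<\infty$ for every ergodic chain, reward function, feature map and initialization.

### 1.2. Independent Transitions

Much of the theory replaces the trajectory by independent stationary transitions. Lakshminarayanan and Szepesvári [14] studied in this model when one step size can serve a whole class of problems, and Samsonov et al. [18] proved high-probability bounds with such step sizes. Kobeissi and Berthier [13] proved convergence guarantees for $\alpha<2/(1+\gamma)$ and showed that larger step sizes can fail. In particular, $\alpha=1$ is admissible for every $\gamma$.

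### 1.3. A Single Trajectory

Guarantees along a trajectory come with further conditions. They project the iterates [3], restrict the step size using properties of the chain [6, 20], discard samples at a rate set by the mixing time [18], or use step sizes that shrink with time [15, 16].

Schapire and Warmuth [19] proved loss bounds on arbitrary sequences, with no mixing assumption. Their results concern a modified algorithm, TD\*($\lambda$), and do not cover (1.1). This leaves the following question.

> **Question 1.1.** Does TD(0) have universal step sizes when it is run on a single trajectory? If so, how large can they be?

### 1.4. Contributions

We answer Question 1.1 exactly. Define

$$
\alpha^*(\gamma)=
\begin{cases}
\dfrac{2}{1+3\gamma}, & \gamma\le 1/\sqrt3,\\[3mm]
\dfrac{2\sqrt{1-\gamma^2}}{\sqrt{1-\gamma^2}+\sqrt{1+3\gamma^2}}, & \gamma\ge1/\sqrt3 .
\end{cases} \tag{1.2}
$$

The second expression is the positive root of $\gamma^2\alpha^2=\omega^2(1-\alpha)$.

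1. **Every step size below $\alpha^*$ is universal.** In this range, unmodified TD(0) also satisfies a worst-case loss bound on every sequence (Theorem 3.1a).
2. **No step size above $\alpha^*$ is universal.** Two features suffice for almost sure exponential divergence (Theorem 3.1b). Divergence at step sizes of order $\sqrt{1-\gamma}$ occurs even on one fixed six-state chain (Example 3.2).
3. **Implicit and normalized updates do not remove the instability.** The modification of Schapire and Warmuth does, and it restores the threshold $2/(1+\gamma)$ (Corollary 4.1).
4. **Finite-time bounds need no projection and no mixing-dependent step size.** They hold whenever $\alpha\le\omega/8$ (Theorem 5.1).
5. **Worst-case bounds extend to unmodified TD($\lambda$).** We give explicit step sizes and constants for all $\lambda\in[0,1]$ (Theorem 6.1).

### 1.5. Related Works

The closest earlier results are [13] and [19]. To our knowledge, neither the single-trajectory threshold nor its order of magnitude was previously known. For a given chain, mean-square stability is characterized by a spectral radius [9], but this does not identify the worst case over chains. The bias caused by Markovian data at small step sizes is studied in [11].

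Our proofs use several existing techniques. The squared-distance potential is that of [5, 19], and the factor $1-\alpha\gamma\phi_t^\top\phi_{t+1}$ relating TD to TD\* appears in [19]. Goldshlager, Hu and Lin [7] analyze block Kaczmarz iterations by identifying weights that depend only on the rows and bounding their spread. We apply this technique to weights on consecutive time steps. We combine it with a quadratic storage function in the sense of dissipativity theory [8, 24]. Section 5 uses the standard Poisson-equation method [2].

## 2. Overview of the Analysis

We treat several algorithms together through the iteration

$$
w_{t+1}=w_t+\alpha M_t\delta_t\phi_t,\qquad M_t=M(\phi_t,\phi_{t+1})>0. \tag{2.1}
$$

Put $g_t=-M_t\delta_t$, so that $w_{t+1}=w_t-\alpha g_t\phi_t$. The update uses $\phi_{t+1}^\top w_t$ as its target, whereas the prediction actually made at the next step is

$$
v_{t+1}=\phi_{t+1}^\top w_t-\alpha g_t\,\phi_t^\top\phi_{t+1}.
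$$

Substituting this into the definition of $\delta_t$ gives

$$
m_tg_t=v_t-r_t-\gamma v_{t+1},\qquad m_t=M_t^{-1}+\alpha\gamma\,\phi_t^\top\phi_{t+1}. \tag{2.2}
$$

Thus the algorithm weights the temporal differences of its own predictions by $1/m_t$. These weights depend on the features and not on the rewards.

| Algorithm | $M_t^{-1}$ | Interval containing $m_t$ |
|---|---|---|
| TD(0) | $1$ | $[1-\alpha\gamma,\ 1+\alpha\gamma]$ |
| Implicit TD [12, 22] | $1+\alpha\lVert\phi_t\rVert^2$ | $[1-\alpha/4,\ 1+2\alpha]$ |
| TD\*(0) [19], for $\alpha<1/\gamma$ | $1-\alpha\gamma\phi_t^\top\phi_{t+1}$ | $\{1\}$ |

To see why the weights matter, take zero rewards. Then

$$
\|w_{t+1}\|^2\le\|w_t\|^2-\alpha\,(2v_tg_t-\alpha g_t^2), \tag{2.3}
$$

with equality for unit features. Moreover, whenever $mg=v-\gamma v'$ and $q>0$,

$$
2vg-\alpha g^2=\gamma^2q\,(v^2-v'^2)+\Big[q\omega^2v^2+2(1-qm)\,vg+(qm^2-\alpha)\,g^2\Big]. \tag{2.4}
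$$

This follows by substituting $\gamma v'=v-mg$.

The first term on the right telescopes along any trajectory. Stability therefore follows if a single $q$ makes the bracket positive definite for every possible $m$. Its coefficient of $v^2$ is only of order $\omega^2$, so it tolerates a spread in $m$ of order $\omega$. This explains the scale $\alpha\approx\sqrt{1-\gamma^2}$.

For the converse, we construct a scalar sequence along which (2.3) shows a net increase. We then realize it with unit features that are nearly parallel or antiparallel to each other and nearly orthogonal to $w_t$.

## 3. The Exact Threshold

**Theorem 3.1.** *Consider TD(0) with $\gamma\in(0,1)$, and let $\alpha^*$ be given by (1.2).*

*(a) If $0<\alpha<\alpha^*$, then $\alpha$ is universal. Moreover, there is a constant $C=C(\alpha,\gamma)$ such that*

$$
\sum_{t=0}^T(v_t-y_t)^2\le C\Big(\|w_0-u\|^2+\sum_{t=0}^T(\phi_t^\top u-y_t)^2\Big) \tag{3.1}
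$$

*for every sequence of features and rewards, every return sequence, every $T$ and every $u\in\mathbb R^d$.*

*(b) If $\alpha>\alpha^*$, there is an ergodic chain with features in $\mathbb R^2$, zero rewards, and an initialization for which*

$$
\lim_{t\to\infty}\tfrac1t\log\|w_t\|>0\quad\text{almost surely}.
$$

*The predictions are also unbounded, so (3.1) fails for every $C$. If $\alpha<1/\gamma$, all features can be taken to have norm one.*

The proof is in Appendix B. The table shows the size of the gap between the two sampling models.

| $\gamma$ | 0.5 | 0.9 | 0.99 | 0.999 |
|---|---|---|---|---|
| Independent transitions, $2/(1+\gamma)$ | 1.333 | 1.053 | 1.005 | 1.001 |
| Single trajectory, $\alpha^*$ | 0.800 | 0.381 | 0.133 | 0.044 |

The chains in part (b) may contain long cycles. The next example shows that the order $\sqrt{1-\gamma}$ does not depend on slow mixing.

**Example 3.2 (Divergence with fast mixing).** *Take six states $o,o',a_\pm,b_\pm$ with the following transitions:*

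- *from $o$, move to $a_+$ or $a_-$ with equal probability;*
- *from $a_\pm$, move to $b_\pm$;*
- *from $b_\pm$, move to $o$ or $o'$ with equal probability;*
- *from $o'$, move to $o$.*

*Let the rewards be zero and let $5\sqrt{1-\gamma}\le\alpha\le1$. With $\eta=\alpha/4$ and $\nu=\sqrt{1-2\epsilon^2}$, set*

$$
\phi(o)=\phi(o')=(\epsilon,0),\quad \phi(a_\pm)=(\epsilon(1+\eta),\pm\nu),\quad \phi(b_\pm)=(\epsilon(1-\eta),\pm\nu).
$$

*For all sufficiently small $\epsilon>0$, TD(0) started at $s_0=o$ and $w_0=(1,0)$ diverges exponentially almost surely.*

The transition matrix is fixed, so the mixing time is an absolute constant. Since $\alpha\le1$, the same step size is admissible if the transitions of this chain are drawn independently. The example is verified in Appendix B.

## 4. Implicit and Normalized Updates

Implicit updates [12, 22] and normalized updates [4] were introduced to make TD less sensitive to the step size. Both rescale the update by a function of $\|\phi_t\|$. On unit features this only changes the constant step size, so Theorem 3.1b applies to them. By (2.2), the term that needs correcting is $\phi_t^\top\phi_{t+1}$.

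**Corollary 4.1.**

*(a) Implicit TD satisfies a bound of the form (3.1) if $\alpha<\frac89\omega$. It can diverge almost surely on an ergodic chain if $\alpha/(1+\alpha)>\alpha^*$.*

*(b) TD\*(0) satisfies a bound of the form (3.1) if $\alpha<2/(1+\gamma)$. It can diverge if $2/(1+\gamma)<\alpha<1/\gamma$.*

In particular, implicit TD is not unconditionally stable for any $\gamma>1/3$. At $\gamma=0.99$ it can diverge for every $\alpha\ge0.154$, while TD\*(0) tolerates $\alpha=1$ at the cost of one extra inner product per step.

## 5. Convergence without Projection

The bound (3.1) treats all noise as adversarial. On an ergodic chain we can also show convergence to the TD fixed point.

Let $\pi$ be the stationary distribution and let $\tau\ge1$ be a time by which the chain is within total variation $1/4$ of $\pi$ from every state. Write $\Sigma=\mathbb E_\pi[\phi\phi^\top]$ and $\|x\|_\Sigma^2=x^\top\Sigma x$. Let $w^*$ be a TD fixed point, meaning that

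$$
\mathbb E_\pi[\delta_t^*\phi_t]=0,\qquad \delta_t^*=r_t+\gamma\phi_{t+1}^\top w^*-\phi_t^\top w^*,
$$

and let $B$ be an upper bound on $|\delta_t^*|$.

**Theorem 5.1.** *Run TD(0) from any state with $\alpha\le\omega/8$. For $T\ge\tau$, put*

$$
\mathcal E=\frac{\|w_0-w^*\|^2}{\alpha T}+B^2\Big(\alpha\tau+\alpha^2\tau^2+\frac{\alpha^2}{1-\gamma}\Big).
$$

*Then, for an absolute constant $C$,*

$$
\frac1T\sum_{t<T}\mathbb E\big(\phi_t^\top(w_t-w^*)\big)^2\le\frac{C\mathcal E}{1-\gamma},\qquad \max_{t\le T}\mathbb E\|w_t-w^*\|^2\le C\alpha T\mathcal E .
$$

*If also $\alpha\le T^{-1/2}$, the average $\overline w_T=\frac1T\sum_{t<T}w_t$ satisfies*

$$
\mathbb E\|\overline w_T-w^*\|_\Sigma^2\le C\Big(\frac1{1-\gamma}+\tau\Big)\mathcal E .
$$

The choice $\alpha=\min\{\omega/8,\,T^{-1/2}\}$ uses no information about the chain. It gives an $O(T^{-1/2})$ bound with no factor involving the smallest eigenvalue of $\Sigma$. Lee and Orabona [15] obtained such a rate without projection up to logarithmic factors in $T$, which are absent here. We do not claim that the dependence on $\tau$ is optimal. The proof is in Appendix C.

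## 6. Eligibility Traces

TD($\lambda$) uses the update $w_{t+1}=w_t+\alpha\delta_tz_t$, where $z_t=\phi_t+\gamma\lambda z_{t-1}$ and $z_{-1}=0$. Let

$$
\gamma_\lambda=\frac{\gamma(1-\lambda)}{1-\gamma\lambda},\qquad\omega_\lambda=\sqrt{1-\gamma_\lambda^2}.
$$

**Theorem 6.1.** *Let $\lambda\in[0,1]$ and $\alpha=\theta(1-\gamma\lambda)^2\omega_\lambda$ with $0<\theta<1/14$. For every sequence of features and rewards, every return sequence, every $T$ and every $u$, TD($\lambda$) satisfies*

$$
\sum_{t=0}^T(v_t-y_t)^2\le\frac{1}{(1-2\theta)(1-\gamma_\lambda^2)}\Big(\frac{\|w_0-u\|^2}{\alpha}+\frac1{1-14\theta}\sum_{t=0}^T(\phi_t^\top u-y_t)^2\Big).
$$

As $\theta\to0$, the factor multiplying the comparator's loss tends to $1/(1-\gamma_\lambda^2)$. This is the familiar approximation factor of the TD($\lambda$) fixed point, obtained here without any probabilistic assumption. The proof is in Appendix D.

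## 7. Conclusions

The universal step sizes of TD(0) on a single trajectory extend exactly to $\alpha^*(\gamma)$, and the same threshold decides whether the algorithm has worst-case loss bounds. Modeling transitions as independent overstates this range by a factor of order $(1-\gamma)^{-1/2}$, even for a rapidly mixing chain.

We have not treated the endpoint $\alpha=\alpha^*$. For implicit TD our two bounds differ by a factor tending to $9/8$ as $\gamma\to1$. For $\lambda>0$ we have proved only a sufficient condition.

## Appendix A. Helpful Lemmas

Lemmas A.1 and A.2 give stability, and Lemmas A.3 and A.4 give divergence. Define

$$
F_q(m)=\gamma^2q^2m^2-2qm+1+q\omega^2\alpha .
$$

Call $q>0$ a *certificate* for a compact interval $I$ if $F_q<0$ on $I$. For any $c>0$, the choice $q=1/(\gamma^2c)$ gives

$$
\gamma^2c^2F_q(m)=(m-c)^2-\omega^2c\,(c-\alpha). \tag{A.1}
$$

**Lemma A.1 (Dissipation).** *If $q$ is a certificate for $I$, there is $\varepsilon>0$ such that*

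$$
2eg-\alpha g^2\ge\gamma^2q\,(e^2-e'^2)+\varepsilon(e^2+g^2)
$$

*whenever $m\in I$ and $mg=e-\gamma e'$.*

*Proof.* The bracket in (2.4) is a quadratic form with leading coefficient $q\omega^2>0$ and determinant

$$
q\omega^2(qm^2-\alpha)-(1-qm)^2=-F_q(m)>0.
$$

It is therefore positive definite, uniformly over the compact set $I$. ∎

**Lemma A.2 (Worst-case bound).** *Suppose that the quantity $m_t$ in (2.2) lies in $I$ for all pairs of features in the unit ball, and that $I$ has a certificate. Then (2.1) satisfies (3.1).*

*Proof.* Replace $\phi_{T+1}$ and $y_{T+1}$ by zero and $r_T$ by $y_T$. This leaves $v_0,\dots,v_T$ unchanged and preserves $y_t=r_t+\gamma y_{t+1}$ for $t\le T$.

Put $e_t=v_t-y_t$ and $f_t=\phi_t^\top u-y_t$. Then $e_{T+1}=0$, and (2.2) reads $m_tg_t=e_t-\gamma e_{t+1}$. Since $\phi_t^\top(w_t-u)=e_t-f_t$, Lemma A.1 and the inequality $2gf\le\varepsilon g^2+f^2/\varepsilon$ give

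$$
\begin{aligned}
\frac{\|w_{t+1}-u\|^2-\|w_t-u\|^2}{\alpha}&\le-(2e_tg_t-\alpha g_t^2)+2g_tf_t\\
&\le-\gamma^2q(e_t^2-e_{t+1}^2)-\varepsilon e_t^2+\frac{f_t^2}{\varepsilon}.
\end{aligned}
$$

Summing over $t\le T$ yields $\varepsilon\sum e_t^2\le\|w_0-u\|^2/\alpha+\sum f_t^2/\varepsilon$. ∎

For the next two lemmas, assume $\alpha<1/\gamma$. For a sign $\sigma\in\{\pm1\}$, define

$$
g_\sigma(v,v')=\frac{v-\gamma v'}{1+\sigma\alpha\gamma},\qquad G_\sigma(v,v')=\alpha\,g_\sigma(v,v')^2-2v\,g_\sigma(v,v').
$$

**Lemma A.3 (An expanding scalar sequence).** *If $\alpha^*<\alpha<1/\gamma$, there are reals $p_0,\dots,p_\ell$ and signs $\sigma_0,\dots,\sigma_{\ell-1}$ such that*

$$
p_0=p_\ell=0,\qquad p_1=1,\qquad\prod_t\sigma_t=-1,\qquad\sum_tG_{\sigma_t}(p_t,p_{t+1})>0 .
$$

*Proof.* Let $H_\sigma(v,v')=G_\sigma(v,v')+v^2-v'^2$, which is homogeneous of degree two. Call a ratio $\rho$ *profitable* if $H_\sigma(1,\rho)>0$ for some $\sigma$. We first find profitable ratios with $|\rho_\downarrow|<1<|\rho_\uparrow|$.

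*Case 1: $\alpha>2/(1+3\gamma)$.* The number $g=g_{-1}(1,-1)=(1+\gamma)/(1-\alpha\gamma)$ satisfies $\alpha g>2$. Hence $H_{-1}(1,-1)=g(\alpha g-2)>0$. By continuity, ratios on both sides of $-1$ are profitable.

*Case 2: $\alpha\le2/(1+3\gamma)$.* Since $\alpha>\alpha^*$, we have $\gamma>1/\sqrt3$ and

$$
\Delta(\alpha):=\gamma^2\alpha^2-\omega^2(1-\alpha)>0.
$$

The function $\Delta$ is increasing for positive arguments, and

$$
\Delta\Big(\frac{1-\gamma}{\gamma}\Big)=\frac{(1-\gamma)(1-3\gamma^2)}{\gamma}<0.
$$

Thus $1-\gamma<\alpha\gamma<1$.

For either sign put $b=\sigma\alpha\gamma$ and $(v,v')=(\omega^2+b,\ \gamma b)$. Then $g_\sigma(v,v')=\omega^2$, and

$$
H_\sigma(v,v')=\alpha\omega^4-2\omega^2(\omega^2+b)+(\omega^2+b)^2-\gamma^2b^2=\omega^2\Delta(\alpha)>0 .
$$

For $\sigma=1$ we have $|v'|<|v|$. For $\sigma=-1$, the inequality $|v'|>|v|$ is equivalent to $1-\gamma<\alpha\gamma<1+\gamma$, which holds. After perturbing $v$ slightly if it is zero, the two ratios $v'/v$ are as required.

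Now start with $p_0=0$ and $p_1=1$. Multiply $k$ times by $\rho_\uparrow$, then by $\rho_\downarrow$ until the modulus is at most one, using the corresponding signs. Finish with a step to $0$. Give the first and last steps the sign $+1$. If necessary, append a step from $0$ to $0$ with sign $-1$, which changes the product of the signs and contributes nothing to the sum.

The sums of $G$ and $H$ along the sequence agree, because $p_0=p_\ell=0$. The steps leaving and entering zero contribute to the sum of $H$ an amount bounded independently of $k$. All other steps contribute nonnegatively, and the $k$th multiplication contributes a fixed positive multiple of $\rho_\uparrow^{2(k-1)}$. The sum is therefore positive for large $k$. ∎

**Lemma A.4 (Realization in the plane).** *Given a sequence as in Lemma A.3, there are unit vectors $\phi_0,\dots,\phi_{2\ell}\in\mathbb R^2$ with $\phi_{2\ell}=\phi_0$, and a unit vector $w_0\perp\phi_0$, such that TD(0) with zero rewards has $v_1\ne0$ and $w_{2\ell}=\Lambda w_0$ for some $\Lambda>1$.*

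*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, with inner product $\langle x,y\rangle=\operatorname{Re}(\bar xy)$. Let $\chi_0=1$ and $\chi_{t+1}=\sigma_t\chi_t$. For small $\epsilon$ define

$$
\psi_t=\epsilon p_t+i\chi_t\sqrt{1-\epsilon^2p_t^2},\qquad\mu_t(h)=1-\alpha\epsilon h\psi_t\quad(h\in\mathbb R).
$$

Then $|\psi_t|=1$, $\psi_0=i$ and $\psi_\ell=-i$. For each $t<\ell$ consider the equation

$$
h\left(1+\alpha\gamma\operatorname{Re}\Big(\bar\psi_t\psi_{t+1}\frac{\mu_t(h)}{|\mu_t(h)|}\Big)\right)=p_t-\gamma p_{t+1}|\mu_t(h)| . \tag{A.2}
$$

At $\epsilon=0$ it reduces to $h(1+\alpha\gamma\sigma_t)=p_t-\gamma p_{t+1}$, where the coefficient of $h$ is nonzero. By the implicit function theorem, it has a solution $h_t(\epsilon)$ tending to $g_{\sigma_t}(p_t,p_{t+1})$ as $\epsilon\to0$. Write $\mu_t=\mu_t(h_t(\epsilon))$.

Extend the construction by reflection:

$$
p_{\ell+t}=p_t,\qquad h_{\ell+t}=h_t,\qquad\psi_{\ell+t}=\bar\psi_t,\qquad\mu_{\ell+t}=\bar\mu_t.
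$$

This is consistent at $t=0$, and (A.2) is invariant under conjugation. Set

$$
w_0=1,\qquad w_{t+1}=\mu_tw_t,\qquad\phi_t=\psi_t\,w_t/|w_t| .
$$

We check that these are TD(0) iterates. With $g_t=\epsilon h_t|w_t|$ we have $w_{t+1}=w_t-\alpha g_t\phi_t$ and $\langle\phi_t,w_t\rangle=\epsilon p_t|w_t|$. Multiplying (A.2) by $\epsilon|w_t|$ gives

$$
g_t\big(1+\alpha\gamma\langle\phi_t,\phi_{t+1}\rangle\big)=\langle\phi_t,w_t\rangle-\gamma\langle\phi_{t+1},w_{t+1}\rangle .
$$

Substituting for $w_{t+1}$ yields $g_t=\langle\phi_t,w_t\rangle-\gamma\langle\phi_{t+1},w_t\rangle=-\delta_t$, as required.

Finally, $|\mu_t|^2=1+\alpha\epsilon^2(\alpha h_t^2-2p_th_t)$, so

$$
w_{2\ell}=\prod_{t<\ell}|\mu_t|^2=1+\alpha\epsilon^2\sum_{t<\ell}G_{\sigma_t}(p_t,p_{t+1})+o(\epsilon^2).
$$

For small $\epsilon>0$ this is a real number $\Lambda>1$. Consequently $\phi_{2\ell}=i=\phi_0$. Also $v_1=\epsilon|w_1|\neq0$. ∎

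## Appendix B. Proofs of the Threshold Results

**Proof of Theorem 3.1a.** We exhibit a certificate for $I=[1-\alpha\gamma,1+\alpha\gamma]$.

If $\gamma\ge1/\sqrt3$, take $q=\gamma^{-2}$. By (A.1) with $c=1$, on $I$ we have

$$
\gamma^2F_q(m)\le\gamma^2\alpha^2-\omega^2(1-\alpha)<0 .
$$

If $\gamma<1/\sqrt3$, let $m_0=1-\gamma\alpha^*=(1+\gamma)/(1+3\gamma)$ and $q=1/(\gamma m_0)$. At step size $\alpha^*$,

$$
F_q(m_0)=2-\frac2\gamma+\frac{2(1-\gamma)}{\gamma}=0 .
$$

The vertex of this parabola is at $m_0/\gamma$, which is at least one because $3\gamma^2\le1$. Hence $F_q\le0$ on $[m_0,2-m_0]$, an interval containing $I$. Lowering the step size to $\alpha$ makes the inequality strict.

Lemma A.2 now gives (3.1).

For universality, note that $\alpha\gamma^2q<1$ in both cases: this quantity is below $\alpha^*<1$ in the first and below $2\gamma/(1+\gamma)$ in the second. Thus

$$
\|w\|_s^2=\|w\|^2-\alpha\gamma^2q\,(\phi(s)^\top w)^2
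$$

defines a norm for each state $s$. With zero rewards, (2.3) and Lemma A.1 give

$$
\|w_{t+1}\|_{s_{t+1}}^2\le\|w_t\|_{s_t}^2-\alpha\varepsilon(v_t^2+g_t^2).
$$

The component of $w_t$ orthogonal to all features is constant, so we restrict to their span. Consider a path that makes an update at every state. If the norm does not decrease along it, then all $v_t$ and $g_t$ vanish. In that case $w_t$ is constant and orthogonal to every feature, so it is zero. By compactness, each such path acts as a strict contraction.

By irreducibility, there is an $n$ such that the next $n$ steps form such a path with positive probability from every state. There are finitely many paths of length $n$, so the random linear map $\Gamma$ of these steps satisfies

$$
\mathbb E\big[\|\Gamma w\|_{s_{t+n}}^2\mid s_t\big]\le\rho^2\|w\|_{s_t}^2
$$

for some $\rho<1$. With rewards, $w_{t+n}$ equals $\Gamma w_t$ plus a uniformly bounded vector. Minkowski's inequality then gives $\sup_t\mathbb E\|w_t\|^2<\infty$. ∎

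**Proof of Theorem 3.1b.** Note that $\alpha^*<1/\gamma$, and first let $\alpha^*<\alpha<1/\gamma$. Take states $0,\dots,2\ell-1$ with the features of Lemma A.4. The chain moves from $j$ to $j+1$ modulo $2\ell$, except that it stays at $0$ with probability $1/2$. It is ergodic.

Start at state $0$ with the vector $w_0$ of the lemma. A self-transition leaves any multiple of $w_0$ unchanged, because $w_0\perp\phi_0$. Each circuit multiplies it by $\Lambda$ and takes $2\ell+1$ steps on average, including the wait at $0$. By the strong law of large numbers,

$$
\frac1t\log\|w_t\|\to\frac{\log\Lambda}{2\ell+1}>0\quad\text{almost surely}.
$$

The prediction at state $1$ is nonzero and grows by the factor $\Lambda$ per circuit. This contradicts (3.1) with $u=0$ and $y_t=0$.

If $\alpha\ge1/\gamma$, use the construction for some $\alpha'\in(\alpha^*,1/\gamma)$ and multiply all features by $\sqrt{\alpha'/\alpha}$. The iterates are unchanged. ∎

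**Verification of Example 3.2.** At a visit to $o$, write $w=\theta\,(1,\epsilon\xi)$. Let $\sigma$ be the sign of the next excursion, and let $\chi\in\{0,1\}$ indicate whether it visits $o'$. All error terms below are uniform over bounded $\xi$.

Put $D=1-\gamma+(1+\gamma)\eta$. Up to $O(\epsilon^2)$, the values of $-\delta/(\epsilon\theta)$ at the successive states are

$$
\begin{aligned}
h_o&=1-\gamma(1+\eta)-\gamma\sigma\xi, & h_a&=D+(1-\gamma)\sigma\xi,\\
h_b&=1-\eta-\gamma+\sigma\xi-\alpha h_a, & h_{o'}&=1-\gamma .
\end{aligned}
$$

At the next visit to $o$ we therefore have

$$
\begin{aligned}
\xi'&=\xi-\alpha\sigma(h_a+h_b)+O(\epsilon^2)=\rho\,\xi+c_1\sigma+O(\epsilon^2),\\
\theta'/\theta&=1-\alpha\epsilon^2\big[h_o+(1+\eta)h_a+(1-\eta)h_b+\chi h_{o'}\big]+O(\epsilon^4)\\
&=1-\alpha\epsilon^2(A_\chi+c_2\sigma\xi)+O(\epsilon^4).
\end{aligned}
$$

Here $\rho=(1-\alpha)(1-\alpha(1-\gamma))\in[0,1)$, the constants $c_1,c_2$ depend only on $\alpha$ and $\gamma$, and

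$$
A_\chi=(3+\chi)(1-\gamma)+(2+\gamma)\eta^2-\alpha(1-\eta)D\le4(1-\gamma)-\frac{3\gamma\alpha^2}{16}.
$$

The inequality uses $1-\eta\ge3/4$ and $D\ge(1+\gamma)\alpha/4$. Our assumption on $\alpha$ implies $\gamma\ge24/25$, and hence $A_\chi\le-(1-\gamma)/2$.

For small $\epsilon$, the interval $|\xi|\le(|c_1|+1)/(1-\rho)$ is invariant. Each sign is independent of the past, so the products $\sigma\xi$ of successive excursions are bounded martingale differences. Their averages tend to zero almost surely. If $\theta_k$ is the value after $k$ excursions, then

$$
\liminf_{k\to\infty}\frac{\log\theta_k}{k}\ge\frac{\alpha\epsilon^2(1-\gamma)}{2}-O(\epsilon^4)>0 .
$$

Each excursion has at most four steps, which proves the claim. ∎

**Proof of Corollary 4.1.** For implicit TD,

$$
1+\alpha(\|\phi_t\|^2-\|\phi_t\|)\le m_t\le1+2\alpha,
$$

so $m_t\in[1-\alpha/4,1+2\alpha]$. Apply (A.1) with $c=1+7\alpha/8$. On this interval $|m-c|\le9\alpha/8$, and $c(c-\alpha)\ge1$ for $\alpha\le1$. We obtain a certificate whenever $9\alpha/8<\omega$, and Lemma A.2 applies.

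On unit features, implicit TD is TD(0) with step size $\alpha/(1+\alpha)<1/\gamma$. Theorem 3.1b gives the divergence.

For TD\*(0) we have $m_t=1$, and

$$
F_{1/\gamma}(1)=\frac{1-\gamma}{\gamma}\big(\alpha(1+\gamma)-2\big),
$$

which is negative for $\alpha<2/(1+\gamma)$. With the constant feature $1$ and zero rewards, each update multiplies $w_t$ by $(1-\alpha)/(1-\alpha\gamma)$. This factor is below $-1$ when $2/(1+\gamma)<\alpha<1/\gamma$. ∎

## Appendix C. Proof of the Finite-Time Bound

**Proof of Theorem 5.1.** Put $x_t=w_t-w^*$, $e_t=\phi_t^\top x_t$ and $d_t=e_t-\gamma e_{t+1}$. By (2.2), $m_tg_t=d_t-\delta_t^*$ with $|m_t-1|\le\alpha\le1/8$. Hence

$$
|g_t|\le\tfrac87(|d_t|+B),\qquad g_t^2\le3(d_t^2+B^2). \tag{C.1}
$$

We use the three relations

$$
\begin{aligned}
g_t&=d_t-\delta_t^*+(1-m_t)g_t,\\
2d_te_t&=\omega^2e_t^2+d_t^2+\gamma^2(e_t^2-e_{t+1}^2),\\
2\alpha|g_te_t|&\le\tfrac12\omega^2e_t^2+2\alpha^2g_t^2/\omega^2 .
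\end{aligned}
$$

Let $\kappa=\alpha+2\alpha^2/\omega^2$, and note that $3\kappa\le1/2$. Substituting into $\|x_{t+1}\|^2\le\|x_t\|^2-2\alpha g_te_t+\alpha^2g_t^2$ gives

$$
\frac{\|x_{t+1}\|^2-\|x_t\|^2}{\alpha}\le-\frac{\omega^2e_t^2+d_t^2}{2}-\gamma^2(e_t^2-e_{t+1}^2)+2\delta_t^*e_t+3\kappa B^2 . \tag{C.2}
$$

Let $P$ be the transition matrix and $h(s)=\mathbb E[\delta_t^*\phi_t\mid s_t=s]$. This function has stationary mean zero and norm at most $B$. The total variation distance to stationarity after $k$ steps is at most $2^{-\lfloor k/\tau\rfloor}$ [17, Chapter 4]. Therefore $\hat h=\sum_{k\ge0}P^kh$ satisfies $h=\hat h-P\hat h$ and $\|\hat h(s)\|\le H:=4\tau B$.

Since $x_t$ is determined by $s_0,\dots,s_t$, summation by parts gives, for $n\le T$,

$$
\begin{aligned}
\sum_{t<n}\mathbb E[\delta_t^*e_t]&=\sum_{t<n}\mathbb E\big[(\hat h(s_t)-\hat h(s_{t+1}))^\top x_t\big]\\
&\le H\,\mathbb E\Big[\|x_0\|+\|x_n\|+\alpha\sum_{t<n}|g_t|\Big].
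\end{aligned}
$$

Sum (C.2) over $t<n$, take expectations, and apply the bounds

$$
\begin{gathered}
2H\alpha|g_t|\le\tfrac14d_t^2+6H^2\alpha^2+3H\alpha B,\qquad\gamma^2e_n^2\le\frac{\|x_n\|^2}{8\alpha},\\
2H\|x_n\|\le\frac{\|x_n\|^2}{4\alpha}+4\alpha H^2,\qquad2H\|x_0\|\le\frac{\|x_0\|^2}{\alpha}+\alpha H^2 .
\end{gathered}
$$

The result is

$$
\frac{\mathbb E\|x_n\|^2}{2\alpha}+\sum_{t<n}\mathbb E\Big[\frac{\omega^2e_t^2}{2}+\frac{d_t^2}{4}\Big]\le\frac{2\|x_0\|^2}{\alpha}+5\alpha H^2+T\big(3\kappa B^2+3H\alpha B+6H^2\alpha^2\big).
$$

As $T\ge\tau$ and $\omega^2\ge1-\gamma$, the right side is at most $CT\mathcal E$. This proves the first two claims. By (C.1), it also gives $\frac1T\sum_{t<T}\mathbb Eg_t^2\le C(\mathcal E+B^2)$.

For the last claim, repeat the summation by parts with the matrix-valued function $\Sigma-\phi(s)\phi(s)^\top$. Its Poisson solution has operator norm at most $4\tau$, so

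$$
\sum_{t<T}\mathbb E\big[\|x_t\|_\Sigma^2-e_t^2\big]\le4\tau\,\mathbb E\Big[\|x_0\|^2+\|x_T\|^2+\alpha\sum_{t<T}|g_t|\big(\|x_t\|+\|x_{t+1}\|\big)\Big].
$$

By $2ab\le a^2+b^2$ and the preceding estimates, the right side is at most

$$
C\tau T\big(\alpha\mathcal E+\alpha B^2+\alpha^2T\mathcal E\big).
$$

This is $O(\tau T\mathcal E)$ when $\alpha^2T\le1$. Convexity of $\|\cdot\|_\Sigma^2$ completes the proof. ∎

## Appendix D. Proof of the Bound for Eligibility Traces

**Proof of Theorem 6.1.** Let $\beta=\gamma\lambda$, $K=1/(1-\beta)$ and $\eta=\alpha K^2=\theta\omega_\lambda$. Then $\|z_t\|\le K$.

Truncate the sequence and define $e_t,f_t$ as in Lemma A.2. Put $g_t=-\delta_t$ and $d_t=e_t-\gamma e_{t+1}$. The computation leading to (2.2) now gives

$$
d_t=(1+\alpha\gamma z_t^\top\phi_{t+1})\,g_t .
$$

Regard these sequences as vectors indexed by $0,\dots,T$. Let $N$ be the shift $(Ne)_t=e_{t+1}$, with last entry zero. Define $L=(I-\beta N)^{-1}$ and $p=Lg$. Then $\|L\|\le K$ and $\|g\|\le2\|p\|$, and hence

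$$
\|Ld-p\|\le\alpha K^2\|g\|\le2\eta\|p\| .
$$

Since $e-Ld=(\gamma-\beta)LNe$ has norm at most $\gamma_\lambda\|e\|$, we have $2\langle Ld,e\rangle\ge\omega_\lambda^2\|e\|^2+\|Ld\|^2$. It follows that

$$
2\langle p,e\rangle\ge\omega_\lambda^2\|e\|^2+(1-4\eta)\|p\|^2-4\eta\|p\|\|e\| . \tag{D.1}
$$

The sequence $\zeta_t=z_t^\top(w_t-u)$ satisfies

$$
\zeta_t=e_t-f_t+\beta\zeta_{t-1}-b_t,\qquad b_t=\alpha\beta\|z_{t-1}\|^2g_{t-1},
$$

with $\zeta_{-1}=b_0=0$. Thus $\zeta=L^\top(e-f-b)$ and $\|b\|\le2\eta\|p\|$. Summing the increments of $\|w_t-u\|^2$ gives

$$
\begin{aligned}
\frac{\|w_0-u\|^2}{\alpha}&\ge2\langle g,\zeta\rangle-\eta\|g\|^2\\
&\ge2\langle p,e\rangle-2\langle p,f\rangle-8\eta\|p\|^2 .
\end{aligned}
$$

Insert (D.1), and use $\eta\le\theta$ together with $4\eta\|p\|\|e\|\le2\theta(\omega_\lambda^2\|e\|^2+\|p\|^2)$. We obtain

$$
(1-2\theta)\omega_\lambda^2\|e\|^2+(1-14\theta)\|p\|^2\le\frac{\|w_0-u\|^2}{\alpha}+2\langle p,f\rangle .
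$$

The theorem follows from $2\langle p,f\rangle\le(1-14\theta)\|p\|^2+\|f\|^2/(1-14\theta)$. ∎
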